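\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{The Exact Rate of Cyclic Multi-access Coded Caching\\ for $N\le K$ and $M\le 1/K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coded caching with $N$ files, $K$ users and a ring of $K$ caches of size $M$, where each user reads $L$ neighboring caches. For all $N\le K$ and all $L$, we determine the optimal rate on $0\le M\le 1/K$ among all schemes. It equals $N-\sigma M$, where $\sigma$ is the smallest value of finitely many explicit linear programs, and a linear scheme attains it. The main step shows that Shannon's inequalities are tight, and linear codes optimal, for the total rate of sources stored on a ring of nodes and read through arcs. For $K\ge 2^{N+3}L^2(N+L)$ we evaluate $\sigma$ in closed form, unless $L-1>N$ and $0<(L-1)\bmod N<N/(\lceil (L-1)/N\rceil+1)$. In that case we give explicit bounds within a factor $9/8$. For such $K$, the cut-set bound is tight on this memory range if and only if $N$ divides $L-1$.
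\end{abstract}

\section{Introduction}
Coded caching, due to Maddah-Ali and Niesen \cite{MN}, fills caches before the demands are known so that one broadcast can later serve many users. In the multi-access model of Hachem, Karamchandani and Diggavi \cite{HKD}, the caches lie on a ring and each user reads $L$ consecutive ones. Most exact results for this model concern uncoded placement or large caches \cite{SPE,RK}. Recent ones treat a prescribed placement \cite{WWCC} or a secrecy constraint \cite{FLLK}.

When the caches are small and $N\le K$, coding across files in the placement lowers the rate. For $L=1$, Chen, Fan and Letaief \cite{CFL} cached sums of subfiles and proved that $N-NM$ is optimal for $M\le 1/K$. For general $L$, Namboodiri and Rajan \cite{NRcoded} obtained the optimal rate $N-KM$ for $M\le (N-K+L)/K$. This range is nontrivial only when $N>K-L$. Chen, Liu and Kang \cite{CLK}, whose paper is our starting point, placed the sums of subfiles cyclically and achieved the pair $(\frac{K-1}{KL},N-1)$ when $L$ divides $K-1$. They showed that this pair is optimal for $L=K-1$. On the converse side, the bounds of \cite{NRlower} reduce near $M=0$ to the cut-set bound
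\begin{equation}\label{cutset}
R\ge N-\min(N+L-1,K)\,M .
\end{equation}
These works leave open how much rate a small cache can save when $L\ge2$ and $N\le K-L$.

In this paper we answer that question for all $N\le K$, all $L$ and $M\le1/K$. The problem reduces to a storage problem in which every window of $L$ nodes must recover a prescribed source. Storage problems of this kind were studied by Sahraei and Gastpar \cite{SG} and by Li and Sun \cite{LS}. We show that on a ring, any feasible point of the Shannon outer bound can be turned into a linear code of the same total rate. For large $K$ we then identify the worst demands and evaluate the rate, apart from the exceptional parameters of Theorem~\ref{closed}(iii).

\emph{Notations}: We write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. The element of $[K]$ congruent to $k$ modulo $K$ is $\langle k\rangle_K$. For integers $x\le y$, the \emph{interval} $(x,y]$ is $\{x+1,\dots,y\}$. An empty interval $(x,x]$ keeps its position $x$. For numbers $s_1,\dots,s_N$ and $S\subseteq[N]$, we put $s(S)=\sum_{n\in S}s_n$.

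\section{System Model}
An $(N,K,L)$ system, $1\le L\le K$, has $N$ independent uniform files $W_1,\dots,W_N$ of unit size. In the placement phase, cache $k\in[K]$ receives an arbitrary function $Z_k$ of the files, of size at most $M$. In the delivery phase, user $k\in[K]$ asks for $W_{d(k)}$, and the server broadcasts a function $X_{\bd}$ of the files, of size $R_{\bd}$, where $\bd=(d(1),\dots,d(K))$.

We extend the indices to all integers by $Z_k=Z_{\langle k\rangle_K}$ and $d(k)=d(\langle k\rangle_K)$. The \emph{window} of user $k$ is $A_k=(k-1,k+L-1]$. This user must decode $W_{d(k)}$ from $X_{\bd}$ and $Z_{A_k}=\{Z_j:j\in A_k\}$.

A pair $(M,R)$ is achievable if there are schemes with $\max_{\bd}R_{\bd}\le R$ and arbitrarily small error probability. The infimum of such $R$ is $R^*(M)$. We assume $N\le K$ throughout, and $\mathcal D$ denotes the set of demands in which every file is requested.

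\section{Main Results and Discussions}
A \emph{polymatroid} on the symbols $W_1,\dots,W_N,Z_1,\dots,Z_K$ is a monotone submodular set function $g$ with $g(\emptyset)=0$. Write $g(A|B)=g(A\cup B)-g(B)$. For $\bd\in\mathcal D$ let
\begin{equation}\label{LP}
\sigma(\bd)=\max\bigl\{g(W_{[N]}):\ g\text{ a polymatroid},\ g(Z_k)\le1\text{ and }g(W_{d(k)}|Z_{A_k})=0\text{ for }k\in[K]\bigr\},
\end{equation}
and let $\sigma=\min_{\bd\in\mathcal D}\sigma(\bd)$. Problem \eqref{LP} is a finite linear program with integer coefficients. Every feasible $g$ is at most $K$, so there is a rational optimal solution.

\begin{Theo}\label{main}
For every $(N,K,L)$ system with $N\le K$,
\[
R^*(M)=N-\sigma M,\qquad 0\le M\le 1/K .
\]
More precisely, $R_{\bd}\ge N-\sigma(\bd)M$ is necessary for every $\bd\in\mathcal D$ and every $M$. For $M\le1/K$, one linear placement attains all these bounds simultaneously, with linear delivery and zero error.
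\end{Theo}

The proof is in Section IV. The programs in \eqref{LP} have exponential size, and there are exponentially many of them. The next theorem evaluates their minimum when there are many users. For $L\ge2$ put
\[
w=L-1,\qquad r=\lceil w/N\rceil,\qquad \tau=w-(r-1)N\in[N].
\]
Define $\nu(hw+b)=2^h(w+b)$ for integers $h\ge0$ and $0\le b\le w$. Thus $\nu$ is the linear interpolation of $w2^{c/w}$ between multiples $c$ of $w$.

\begin{Theo}\label{closed}
Let $N,L\ge2$ and $K\ge K_0=2^{N+3}L^2(N+L)$.
\begin{itemize}
\item[(i)] If $w\le N$, then
\begin{equation}\label{f1}
\sigma=\frac{N\,\nu(N)}{\nu(N)-w}.
\end{equation}
\item[(ii)] If $w>N$ and $\tau\ge N/(r+1)$, then
\begin{equation}\label{f2}
\sigma=\frac{r(r+1)N^2}{(r+1)N-\tau}=N+L-1-\frac{\tau(N-\tau)}{(r+1)N-\tau}.
\end{equation}
\item[(iii)] If $w>N$ and $\tau<N/(r+1)$, then
\begin{equation}\label{f3}
rN\le\sigma\le rN+\frac{(2r-1)N\tau}{(2r+1)N-3\tau}.
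\end{equation}
The upper bound is smaller than the expression in \eqref{f2} and smaller than $\frac98rN$.
\end{itemize}
In all three cases the expression in \eqref{f2} is an upper bound on $\sigma$.
\end{Theo}

The proof is in Section V. Case (iii) never occurs for $N\le3$, or for $L-1>N(N-2)$. It shows that the condition in (ii) cannot be weakened. We have no closed form in case (iii), although Theorem~\ref{main} still determines the rate. Substitution in Theorem~\ref{closed} gives the following.

\begin{Cor}
Let $N,L\ge2$, $K\ge K_0$ and $0<M\le1/K$. The cut-set bound \eqref{cutset} is tight if and only if $N$ divides $L-1$. For $L=2$ we have $\sigma=N/(1-2^{-N})$. For $N=2$ we have $\sigma=L+1$ if $L$ is odd, and $\sigma=L+1-\frac1{L+1}$ if $L$ is even.
\end{Cor}

For comparison, the scheme of \cite{CLK} with memory sharing saves $KL/(K-1)$ units of rate per unit of memory, and that of \cite{CFL} saves $N$. Suppose $K\ge K_0$. When $L$ is much larger than $N$, the two savings nearly add up, by \eqref{f2}. When $N$ is much larger than $L$, the relative gain over a single cache per user is only of order $2^{-N/(L-1)}$, by \eqref{f1}.

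\begin{Rem}
For $L=2$, the number $\sigma/N=1/(1-2^{-N})$ is the capacity of two-query perfectly smooth locally decodable codes found by Sun and Jafar \cite{SJ}. Our upper bound in case (i) is a block version of their binary-tree converse. The demand it uses is the ruler sequence known from vertex rankings of powers of paths \cite{CKL}.
\end{Rem}

\begin{Rem}
The proof of Theorem~\ref{main} uses only that each window is an arc of the ring. It applies unchanged to any collection of at least $N$ users reading arcs of arbitrary lengths.
\end{Rem}

\section{Proof of Theorem \ref{main}}

\subsection{Converse}
Fix $\bd\in\mathcal D$ and a sequence of schemes with vanishing error. The set functions $H(\,\cdot\,|X_{\bd})$, normalized by the file size, are bounded polymatroids. Let $g$ be a limit point. Then $g(Z_k)\le M$ and $g(W_{[N]})\ge N-R_{\bd}$, and Fano's inequality gives $g(W_{d(k)}|Z_{A_k})=0$. If $M>0$, then $g/M$ is feasible in \eqref{LP}. If $M=0$, then $g=0$. In both cases $N-R_{\bd}\le\sigma(\bd)M$.

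\subsection{The caching scheme}
A \emph{storage code} for $\bd$ has sources $v_n\in\F^{s_n}$, $n\in[N]$, and nodes
\[
z_j=\sum_{n=1}^NG_{j,n}v_n\in\F^m,\qquad j\in[K],
\]
such that the nodes in $A_k$ determine $v_{d(k)}$ for every $k$. Its \emph{value} is $s([N])/m$. Lemmas~\ref{cert} and \ref{linear} below give, for each $\bd\in\mathcal D$, a storage code of value $\sigma(\bd)$ over every large enough finite field $\F$ of characteristic two. By taking direct sums we may use the same $m$ for all demands. The scheme for $M=1/K$ is as follows.
\begin{itemize}
\item \textbf{Placement Phase}: Write $W_n=(W_{n,1},\dots,W_{n,K})$ with $W_{n,j}\in\F^m$. Cache $j$ stores $Z_j=\sum_nW_{n,j}$. This is the placement of \cite{CFL}.
\item \textbf{Delivery Phase}: Let $\bd\in\mathcal D$, and stack the matrices $G_{1,n},\dots,G_{K,n}$ of its storage code into $G_n$. Since file $n$ is requested, $G_n$ is injective. Write $W_n=G_nv_n+u_n$, with $u_n$ in a fixed complement of the image of $G_n$. The server sends every $u_n$, using $Km-s_n$ symbols for it. User $k$ computes $Z_j-\sum_nu_{n,j}=z_j$ for $j\in A_k$, decodes $v_{d(k)}$, and so obtains $W_{d(k)}$. The rate is $N-\sigma(\bd)/K$.

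If $\bd\notin\mathcal D$, the server sends the requested files. The rate is at most $N-1\le N-\sigma/K$.
\end{itemize}
Memory sharing with the pair $(0,N)$ covers $0\le M\le1/K$. It remains to construct the storage codes.

\subsection{Staircases and certificates}
A \emph{staircase} is a list of integers $x_0\le\dots\le x_p\le y_0\le\dots\le y_p$, with $p\ge0$. Its \emph{members} are, in this order,
\[
O_0,\ I_1,\ O_1,\ \dots,\ I_p,\ O_p,\qquad\text{where }O_i=(x_i,y_i],\quad I_i=(x_{i-1},y_i].
\]
Its \emph{core} is $C=(x_p,y_0]$. For a function $f$ on intervals put
\[
\Phi(f)=\sum_{i=0}^pf(O_i)-\sum_{i=1}^pf(I_i).
\]
An interval $(a,b]$ \emph{straddles} $(x,y]$ if $a<x$ and $b>y$. It is \emph{covered} if it lies in some member. We need three facts.
\begin{itemize}
\item[(S1)] The length function satisfies $\Phi(|\cdot|)=|C|$.
\item[(S2)] Let $A$ be a nonempty interval, and let $\chi(I)$ be the indicator of $A\subseteq I$. Then $\Phi(\chi)=1$ if $A\subseteq C$, $\Phi(\chi)=-1$ if $A$ is covered and straddles $C$, and $\Phi(\chi)=0$ otherwise.
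\item[(S3)] If $f$ is monotone under inclusion, then $\Phi(f)\le f(O_i)$ for every $i$.
\end{itemize}
Fact (S1) is a telescoping sum. For (S2), both endpoints of the members are nondecreasing, so the members containing $A$ are consecutive. They begin with $O_0$ or with some $I_i$, and end with $O_p$ or with some $I_i$. A covered $A$ lies in both $O_0$ and $O_p$ exactly when $A\subseteq C$, and in neither exactly when it straddles $C$. For (S3), pair $O_j$ with $I_{j+1}$ when $j<i$ and with $I_j$ when $j>i$.

Fix $\bd\in\mathcal D$ and define
\[
\Gamma(I)=\begin{cases}\{d(k):A_k\subseteq I\},&|I|<K,\\ [N],&|I|\ge K.\end{cases}
\]
A \emph{certificate} consists of rationals $m>0$ and $s_1,\dots,s_N\ge0$ and a function $f$ on intervals. The function must take finitely many values, all rational, be invariant under translation by $K$, and vanish on empty intervals. It must also satisfy $f(\{j\})\le m$ for all $j$, and
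\begin{equation}\label{stair}
\Phi(f)\ge s\Bigl(\bigcap_{i=0}^p\Gamma(O_i)\Bigr)\quad\text{for every staircase.}
\end{equation}
The value of the certificate is $s([N])/m$. Inequality \eqref{stair} is a relative of the sliding-window entropy inequalities \cite{JML}.

\begin{Lem}\label{cert}
There is a certificate with $m=1$ and value $\sigma(\bd)$.
\end{Lem}

\emph{Proof}: Let $g$ be a rational optimal solution of \eqref{LP}. Put $f(I)=g(Z_I)$ and $s_n=g(W_n|W_{[n-1]})$. Then $s([N])=\sigma(\bd)$, and submodularity gives $s(S)\le g(W_S)$ for all $S$.

Take a staircase and let $S=\bigcap_i\Gamma(O_i)$. Then $g(W_S|Z_{O_i})=0$ for every $i$. Since $(y_0,y_{i-1}]\subseteq O_{i-1}$,
\[
f(I_i)-f(O_{i-1})=g(Z_{(y_{i-1},y_i]}|Z_{O_{i-1}},W_S)\le g(Z_{(y_{i-1},y_i]}|Z_{(y_0,y_{i-1}]},W_S).
\]
The right-hand sides sum to $g(Z_{(y_0,y_p]}|W_S)\le g(Z_{O_p}|W_S)=f(O_p)-g(W_S)$. Hence $\Phi(f)\ge g(W_S)\ge s(S)$. \done

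\subsection{From a certificate to a linear code}
We use Rado's theorem in its defect form \cite{Rado,Perfect}. Let $(U_\alpha)$ be a finite family of subspaces of a finite-dimensional space, and let $\kappa\ge0$ be an integer. Suppose that $\dim\sum_{\alpha\in\mathcal F}U_\alpha\ge|\mathcal F|-\kappa$ for every set $\mathcal F$ of indices. Then there are vectors $u_\alpha\in U_\alpha$ whose rank is at least their number minus $\kappa$.

\begin{Lem}\label{linear}
Given a certificate, scale it to be integer valued. Then a storage code with the same $m,s_1,\dots,s_N$ exists over every large enough finite field $\F$ of characteristic two.
\end{Lem}

\emph{Proof}: We give each decoding requirement its own formal copy of its source. We then impose just enough true linear relations among the copies to make them fit into the nodes.

\emph{Step 1: Formal copies.} The \emph{terminals} of file $n$ are the minimal intervals $I$ with $n\in\Gamma(I)$. They are nonempty and have length at most $K$. They form a sequence $(T_{n,i})_{i\in\mathbb Z}$ in which both endpoints increase strictly. The $i$-th \emph{link} of $n$ is the smallest interval containing $T_{n,i}$ and $T_{n,i+1}$.

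Let $V=\bigoplus_{n,i}V_{n,i}$, where $V_{n,i}$ is a copy of the space of linear forms in $v_n$. Let $\phi$ be the linear map that sends each copy of a form to the form itself. Translation by $K$ acts on $V$ and preserves $\phi$. To the $i$-th link of $n$ attach the $s_n$-dimensional space of differences $u^{(i)}-u^{(i+1)}$, where $u^{(i)}$ is the copy of the form $u$ in $V_{n,i}$.

Let $V(I)$ be the sum of the spaces of the terminals inside $I$, and $E(I)$ the sum of the spaces of the links inside $I$. Both sums are direct. The terminals of one file inside $I$ are consecutive, so
\begin{equation}\label{VE}
E(I)=V(I)\cap\ker\phi,\qquad \dim V(I)=\dim E(I)+s(\Gamma(I)).
\end{equation}

\emph{Step 2: The number of relations.} Put $\ell(I)=\dim E(I)-m|I|+f(I)$. For nonempty $I$ define, by induction on length,
\[
\omega(I)=\Bigl(\ell(I)-\sum_{\emptyset\ne I'\subsetneq I}\omega(I')\Bigr)^+ .
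\]
Let $\Omega(I)=\sum_{\emptyset\ne I'\subseteq I}\omega(I')$. Then
\begin{equation}\label{lazy}
\Omega(I)\ge\ell(I)\text{ for all }I,\text{ with equality if }\omega(I)>0 .
\end{equation}
For each $I$ create $\omega(I)$ indices $\alpha$, called \emph{relations}, with interval $I_\alpha=I$. The function $\omega$ is $K$-periodic, so the relations fall into orbits under translation by $K$. A link has length at least two and $f(\{j\})\le m$. Hence every $I_\alpha$ has length at least two.

\emph{Step 3: Rado's condition.} Fix an interval $C=(x,y]$, possibly empty. Let $\pi_C$ be the coordinate projection of $V$ onto the terminals that straddle $C$, and put
\[
\kappa_C=m|C|-\dim V(C)+\Omega(C).
\]
We claim that every finite set $\mathcal F$ of relations straddling $C$ satisfies
\begin{equation}\label{rado}
\dim\sum_{\alpha\in\mathcal F}\pi_CE(I_\alpha)\ge|\mathcal F|-\kappa_C .
\end{equation}

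List the distinct maximal intervals of $\mathcal F$ from left to right as $I_1,\dots,I_p$. Together with $x_p=x$ and $y_0=y$, they define a staircase with core $C$. If $\mathcal F$ is empty, then $p=0$. Let $S=\bigcap_i\Gamma(O_i)$, which contains $\Gamma(C)$. Let $e$ be the total dimension of the covered links that straddle $C$. By (S1), (S2), \eqref{lazy} and \eqref{stair},
\begin{equation}\label{count}
\Omega(C)-|\mathcal F|\ge\Phi(\Omega)\ge\Phi(\ell)\ge\dim E(C)-e-m|C|+s(S).
\end{equation}

Next we see how much of the dimension $e$ is lost under $\pi_C$, one file at a time. If $n\in\Gamma(C)$, no link of $n$ straddles $C$. Indeed, if the $i$-th link did, a terminal $T_{n,j}\subseteq C$ would have $i<j<i+1$.

If $n\notin\Gamma(C)$, let $T_{n,i_0}$ be the last terminal inside $(-\infty,y]$ and $T_{n,i_1}$ the first inside $(x,\infty)$. Then $i_0<i_1$. The straddling terminals have indices $i_0<i<i_1$, and the straddling links have indices $i_0\le i<i_1$. These links form a path, and $\pi_C$ deletes its two end vertices. So $\pi_C$ is injective on the span of any proper subset of these links. There is therefore no loss unless all of them are covered, and then the loss is at most $s_n$.

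In that last case, let $\chi(I)$ be the indicator of $n\in\Gamma(I)$. It equals the number of terminals of $n$ in $I$ minus the number of links of $n$ in $I$. By (S2), $\Phi(\chi)=-(i_1-i_0-1)+(i_1-i_0)=1$. By (S3), $n\in S$.

The left side of \eqref{rado} is thus at least $e-s(S)+s(\Gamma(C))$. With \eqref{VE} and \eqref{count}, this proves \eqref{rado}.

Taking $\mathcal F=\emptyset$ shows that $\kappa_C\ge0$. For empty $C$ we have $\kappa_C=0$, so at most $\dim\pi_CV<\infty$ relations straddle $C$. Every relation straddles some empty interval. Hence there are finitely many orbits of relations.

\emph{Step 4: The coefficients.} We choose $u_\alpha\in E(I_\alpha)$ for one relation in each orbit, and define the other $u_\alpha$ by translation. We want the following property for every $C$:
\begin{equation}\label{rank}
\text{the vectors $\pi_Cu_\alpha$, for $\alpha$ straddling $C$, have rank at least their number minus $\kappa_C$.}
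\end{equation}

Fix $C=(x,y]$. By \eqref{rado} and Rado's theorem, suitable vectors exist in the spaces $\pi_CE(I_\alpha)$. We must check that they can be prescribed independently for relations in the same orbit. Equivalently, suppose that an interval $I$ straddles several translates $C+iK$. We must be able to prescribe the projections $\pi_{C+iK}u$ of a vector $u\in E(I)$ independently.

After a translation, $I$ straddles $C$ and $C+K$, so it contains $(x,x+K]$. By the definition of $\Gamma$, this interval contains a terminal of every file. Such a terminal straddles no translate of $C$. By \eqref{VE}, the components of $u\in E(I)$ on all other terminals inside $I$ are arbitrary. Moreover, no terminal straddles two translates of $C$, since its length is at most $K$. The projections can therefore be prescribed independently.

For each $C$, property \eqref{rank} now follows from the nonvanishing of a minor, which is a nonzero polynomial over $\F_2$ in the chosen coefficients. Up to translation, only finitely many $C$ are straddled by a relation. Over a large enough field the product of these polynomials is nonzero at some point, and we fix such a point.

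The vectors $u_\alpha$ are then linearly independent. To see this, take a relation occurring in a dependency and an empty $C$ that it straddles. The map $\pi_C$ kills all relations that do not straddle $C$. The others have independent images by \eqref{rank}, which is a contradiction.

\emph{Step 5: The quotient.} Let $Q$ be the quotient of $V$ by the span of all $u_\alpha$. Both $\phi$ and translation by $K$ descend to $Q$. For $C=(x,y]$, let $V^-=V((-\infty,y])$ and $V^+=V((x,\infty))$. Let $Q(C)$ be the intersection of their images in $Q$. We claim that
\begin{equation}\label{fit}
\dim Q(C)\le m|C|.
\end{equation}

Let $Y$ be the span of the $u_\alpha$ that straddle $C$. Every other $u_\alpha$ lies in $V^-$ or in $V^+$. So each element of $Q(C)$ is the common image of a pair $(u^-,u^+)\in V^-\times V^+$ with $u^--u^+\in Y$. This difference lies in $Y\cap\ker\pi_C$, which has dimension at most $\kappa_C$ by \eqref{rank}. Since $V^-\cap V^+=V(C)$, such pairs form a space of dimension at most $\dim V(C)+\kappa_C$. The $\Omega(C)$ independent pairs $(u_\alpha,u_\alpha)$ with $I_\alpha\subseteq C$ map to zero. Hence $\dim Q(C)\le\dim V(C)+\kappa_C-\Omega(C)=m|C|$.

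\emph{Step 6: Filling the nodes.} We use the standard construction of a basis adapted to two flags, as for minimal trellises \cite{KS}. For $x<y$, choose a basis $\mathcal B(x,y]$ of a complement of $Q(x+1,y]+Q(x,y-1]$ in $Q(x,y]$. Make these choices $K$-periodically. The space $Q(C)$ is zero for empty $C$, and
\[
Q(x+1,y]\cap Q(x,y-1]=Q(x+1,y-1]\qquad\text{for }y-x\ge2 .
\]
By induction and inclusion--exclusion, the lists $\mathcal B(I')$ with $I'\subseteq I$ together form a basis of $Q(I)$.

Consider the translation orbits of the vectors in the lists $\mathcal B(I')$ with $|I'|\le K$. We assign each orbit to a node in $I'\bmod K$, with at most $m$ orbits per node. By Hall's theorem this is possible if, for each set $J$ of nodes, at most $m|J|$ orbits have $I'\bmod K\subseteq J$. If $J$ is not the whole ring, this follows from \eqref{fit} applied to each maximal arc of $J$. For the whole ring, the interval $(0,(b+1)K]$ contains at least $b$ translates from each orbit. So there are at most $mK(b+1)/b$ orbits, and we let $b\to\infty$.

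Each node stores the forms $\phi(u)$ of the orbits assigned to it. The nodes in $A_k$ then determine all forms in $\phi(Q(A_k))$. The window $A_k$ contains a terminal of $d(k)$, so these forms include all forms in $v_{d(k)}$. \done

Lemmas~\ref{cert} and \ref{linear} complete the proof of Theorem~\ref{main}. The rank function of a storage code, divided by $m$, is feasible in \eqref{LP}. We have therefore also shown that \emph{$\sigma(\bd)$ is the largest value of a certificate for $\bd$}.

\section{Proof of Theorem \ref{closed}}

\subsection{Upper bounds on $\sigma$}
Let $P$ be a word containing every letter of $[N]$. Let $\bd$ begin with the $N$ words obtained from $P$ by shifting the file labels cyclically. The words used below have length at most $\max(2^Nw,\,2w+3N)$, so this is possible for $K\ge K_0$. Take the certificate of Lemma~\ref{cert}. If an occurrence of $P$ implies $\sum_na_ns_n\le b$, then summing over the $N$ shifted words gives
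\begin{equation}\label{avg}
\sigma\le Nb\Big/\sum_na_n .
\end{equation}

Inequality \eqref{stair} with $p=0$ gives $f(I)\ge s(\Gamma(I))$. With $p=1$ and an empty core it gives subadditivity, so $f(I)\le|I|$. The \emph{span} of the subword in positions $(a,b]$ is the interval $(a,b+w]$. Consider disjoint subwords, listed from left to right, with exactly $w$ letters between the first and the last. Their spans are the intervals $O_0,\dots,O_p$ of a staircase with empty core.

\emph{The bound \eqref{f1}.} Write $N=hw+b$ with $1\le b\le w$. Split the letters into a word $B_0$ of length $b$ and words $B_1,\dots,B_h$ of length $w$. Let $P_0=B_0$ and $P_i=P_{i-1}B_iP_{i-1}$. Let $S_i$ be the set of letters of $P_i$. We claim that the span $I$ of any occurrence of $P_i$ satisfies
\[
f(I)-s(S_i)\le|I|-\sum_{k:\,A_k\subseteq I}s_{d(k)} .
\]
For $i=0$ this is $f(I)\le|I|$. For $i\ge1$, the spans $O_0,O_1$ of the two copies of $P_{i-1}$ partition $I$. By \eqref{stair}, $f(I)\le f(O_0)+f(O_1)-s(S_{i-1})$, and the claim follows by induction.

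For $i=h$ the left side is nonnegative, $|I|=\nu(N)$, and the sum has $\nu(N)-w$ terms. Now \eqref{avg} gives the upper bound in (i).

\emph{The bound \eqref{f2}, for all $N$ and $L$.} Split the letters into words $A$ and $B$ of lengths $\tau$ and $N-\tau$. Take $P=B(AB)^r$. The $r+1$ copies of $B$ give a staircase with $|O_i|=rN$ and $\Gamma(I_i)=[N]$. Identifying a word with its set of letters, we get
\begin{equation}\label{robin}
r\,s([N])+s(B)\le r(r+1)N .
\end{equation}
By \eqref{avg}, $\sigma$ is at most the expression in \eqref{f2}.

\emph{The upper bound in \eqref{f3}.} Split the letters into words $A,A',B$ of lengths $\tau,\tau,N-2\tau$. Take
\[
P=B\,(AA'B)^{r-1}\,A'B\,(AA'B)^r ,
\]
and let $I$ be the span of its subword $BA'B$. The first $r+1$ copies of $B$ give one staircase. The subword $BA'B$ and the $r$ later copies of $A'B$ give another. These staircases yield
\begin{align*}
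(r-1)s([N])+f(I)+s(B)&\le(r+1)(rN-\tau),\\
r\,s([N])+s(A')+s(B)&\le f(I)+r^2N .
\end{align*}
Adding them and applying \eqref{avg} gives the upper bound in \eqref{f3}.

The expression in \eqref{f2} equals $N(r+\eta)$, where
\begin{equation}\label{eta}
\eta=\frac{r\tau}{(r+1)N-\tau}\in(0,1],\qquad\text{and}\qquad \eta\ge\frac1{r+2}\iff\tau\ge\frac N{r+1}.
\end{equation}
Cross-multiplication shows that the upper bound in \eqref{f3} is below $N(r+\eta)$ when $(r+1)\tau<N$. In case (iii) we also have $r\ge2$, so $N(r+\eta)<rN\bigl(1+\frac1{r(r+2)}\bigr)\le\frac98rN$.

\subsection{A certificate for every demand}
\begin{Lem}\label{profile}
Let $\rho\ge0$ be rational. Let $\lambda:\{0,\dots,N\}\to\mathbb Q$ be convex and nondecreasing, with
\begin{equation}\label{ends}
\lambda(0)=0,\qquad\rho N+\lambda(N)=w,\qquad\lambda(N)-\lambda(N-1)\le1-1/L .
\end{equation}
Suppose that
\begin{equation}\label{psi}
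\Psi:=w-t-\rho\gamma-\lambda(\gamma)+\sum_{j=1}^q\bigl(\lambda(\gamma+t_j)-\lambda(\gamma)\bigr)\ge0,\qquad t=\sum_{j=1}^qt_j,
\end{equation}
for all integers $q\ge1$ and $\gamma,t_1,\dots,t_q\ge0$ with $\gamma+t_j\le N$ for all $j$ and $t+(q-1)\gamma\le w$. If $K\ge K_0$, then every $\bd\in\mathcal D$ has a certificate with $m=1$ and $s_1=\dots=s_N=1+\rho$.
\end{Lem}

\emph{Proof}: Let $c(I)=|\{d(k):A_k\subseteq I\}|$ and
\[
f_0(I)=\min(|I|,w)+c(I)-\lambda(c(I)).
\]
By \eqref{ends}, $f_0$ is monotone, and it equals $T:=N(1+\rho)\le N+w$ when $c(I)=N$. We first verify the staircase inequality for $f_0$, counting only the files requested by windows. We then modify $f_0$ to account for the intervals of length at least $K$.

\emph{Step 1: Runs.} Fix a staircase with core $C$. For each file, take the members that contain a window requesting it, and split them into maximal \emph{runs} of consecutive members. Each covered window belongs to exactly one run. A run containing $O_i$ also contains the members next to $O_i$.

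Call a run \emph{full} if it contains all members, and \emph{inner} if it contains neither $O_0$ nor $O_p$. Let there be $\gamma$ full runs and $t$ inner runs. Then $\Phi(c)=\gamma-t$.

The windows straddling $C$ belong to $(w-|C|)^+$ consecutive users. Let $v$ of them be covered. An interval $I$ contains $|I|-\min(|I|,w)$ windows, so (S1) and (S2) give
\[
w':=\Phi(\min(|\cdot|,w))=\min(|C|,w)+v\le w .
\]
If $w'<w$, then some $O_i$ has length less than $w$, and so $\gamma=0$.

Inner runs begin and end with members of type $I_i$. Apply the usual greedy procedure for intervals: select the inner run that ends first, discard those that meet it, and repeat. This gives $q$ pairwise disjoint inner runs whose last members meet all inner runs. Assign each inner run to one of these $q$ members that it contains, and let $t_j$ runs be assigned to the $j$-th. If $t=0$, put $q=1$ and $t_1=0$. Runs through a common member belong to different files, so $\gamma+t_j\le N$. We claim that
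\begin{equation}\label{pack}
t+(q-1)\gamma\le v\le w' .
\end{equation}

Choose one representative window in each inner run. It is covered and lies in neither $O_0$ nor $O_p$, so it straddles $C$. Let $A_{k_1},\dots,A_{k_q}$ represent the disjoint runs, in order. Some member $O_i$ lies strictly between the $j$-th and the $(j+1)$-th of these runs. Then $A_{k_j}$ starts before $O_i$ and $A_{k_{j+1}}$ ends after $O_i$. So every window in $O_i$ has index strictly between $k_j$ and $k_{j+1}$, and therefore straddles $C$. Choose one such window for each full run and each $j<q$. With the representatives, this gives $t+(q-1)\gamma$ distinct covered straddling windows, which proves \eqref{pack}.

\emph{Step 2: The convex term.} The value of $c$ at a member is the number of runs through it. Take a run that has a member $I_i$ at one end, and remove that member and the adjacent $O$-member from the run. The count at the $O$-member was at most the count at $I_i$. By convexity, the alternating sum $\Phi(\lambda\circ c)$, computed from the counts, does not decrease. Each run still contains the neighbors of its $O$-members.

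By repeating this operation, delete all runs that are neither full nor inner, and shrink each inner run to its assigned member. The counts become $\gamma+t_j$ at the selected members and $\gamma$ elsewhere. Hence
\[
\Phi(\lambda\circ c)\le\lambda(\gamma)-\sum_j\bigl(\lambda(\gamma+t_j)-\lambda(\gamma)\bigr).
\]
It follows that
\begin{equation}\label{slack}
\Phi(f_0)-(1+\rho)\gamma\ge\begin{cases}\Psi,&w'=w,\\ w'-t,&w'<w.\end{cases}
\end{equation}
Both expressions are nonnegative by \eqref{psi} and \eqref{pack}. If $c(I)=N$ for all intervals of length $K$, then $\gamma=|\bigcap_i\Gamma(O_i)|$, and $f_0$ is the required certificate.

\emph{Step 3: Closing the ring.} Otherwise we may rotate the ring so that some file $n_0$ is requested by no window inside $(0,K]$. Call an interval \emph{repetitive} if it contains at least $w$ windows and no file is requested by exactly one of them.

Every interval of length $2^{N+1}L$ contains a repetitive interval. To see this, start with $2^NL-1$ consecutive users inside it. While some file is requested exactly once, delete that user and keep the longer side. After $i$ steps, at least $2^{N-i}L-1$ users and at most $N-i$ files remain. So the process stops after fewer than $N$ steps, with at least $w$ users left.

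Put $\beta=L(N+L)$. Since $K\ge K_0$, there are $2\beta+1$ disjoint repetitive intervals inside $(w,K-w]$. Call them, and their translates by multiples of $K$, \emph{marks}. Let $\mu(I)$ be the number of marks inside $I$, and define
\[
f(I)=\min\{T,\ f_0(I)+\mu(I)/L\}.
\]
This function is monotone and periodic, takes finitely many values, vanishes on empty intervals, and has $f(\{j\})\le1$. Call $I$ \emph{saturated} if $f(I)=T$. An interval containing $\beta$ marks is saturated. In particular, so is every interval of length at least $K$.

We now prove \eqref{stair}. If $p\ge1$ and $O_i$ is saturated, delete $x_i$ and $y_i$ from the staircase. This leaves $\Phi(f)$ unchanged and does not decrease the right side of \eqref{stair}. If $p=0$ and $O_0$ is saturated, then \eqref{stair} is clear. We may therefore assume that no $O_i$ is saturated. The right side of \eqref{stair} is then $(1+\rho)\gamma$, and
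\[
\Phi(f)\ge\Phi(f_0)+\Phi(\mu)/L .
\]
Marks are disjoint, so at most one straddles $C$. By (S2) and \eqref{slack}, we are done unless a covered mark $\Sigma$ straddles $C$. In that case $\Phi(\mu)\ge-1$, and it suffices to show that the right side of \eqref{slack} is at least $1/L$. By periodicity, assume $\Sigma\subseteq(w,K-w]$.

First, $\gamma+t_1\le N-1$. The windows straddling $C$ meet $\Sigma$ and so lie in $(0,K]$. Hence $n_0$ has no inner run. If $n_0$ had a full run, then $x_0<0$ and $y_p>K$. Each of the other $2\beta$ marks in $(0,K]$ would lie in $O_0$ or $O_p$, and one of these two intervals would be saturated.

Second, $t+(q-1)\gamma\le w'-1$. If $C$ is nonempty, then $v<w'$ and \eqref{pack} suffices. If $C$ is empty, then $w$ consecutive windows straddle it. The mark $\Sigma$ straddles $C$ and contains at least $w$ windows, so it contains the first or the last straddling window. Call that window $A_k$. Another window in $\Sigma$ requests $d(k)$, and it belongs to the same run. So the representatives in Step 1 can be chosen to avoid $A_k$. Also $k$ is not strictly between two straddling users. Thus the covered window $A_k$ is not used in the count for \eqref{pack}.

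If $w'<w$, the second observation gives $w'-t\ge1$. If $w'=w$, the two observations allow us to apply \eqref{psi} with $t_1+1$ in place of $t_1$. This gives
\[
\Psi\ge1-\bigl(\lambda(\gamma+t_1+1)-\lambda(\gamma+t_1)\bigr)\ge1/L ,
\]
by convexity and \eqref{ends}. \done

\subsection{Lower bounds on $\sigma$}
Lemma~\ref{profile} gives $\sigma\ge N(1+\rho)$. It remains to choose $\rho$ and $\lambda$.

\emph{Case (i).} Take
\[
\rho=\frac{w}{\nu(N)-w}\le1,\qquad\lambda(c)=\rho\,(\nu(c)-w-c).
\]
The function $\lambda$ is convex and nondecreasing, vanishes for $c\le w$, and has $\rho N+\lambda(N)=w$. Writing $N=hw+b$ with $1\le b\le w$, we have
\[
1-\lambda(N)+\lambda(N-1)=\frac{2^hb}{\nu(N)-w}\ge\frac b{w+b}\ge\frac1L .
\]
So \eqref{ends} holds.

If $\gamma+t\le w$, then $\Psi\ge w-t-\gamma\ge0$. Otherwise $q=1$ and $t\le w$, and $c=\gamma+t$ satisfies $w<c\le N$. Convexity of $\nu$ and the identity $\nu(c-w)=\nu(c)/2$ give $2\nu(\gamma)-\nu(c)\le(1-t/w)\nu(c)$. Therefore
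\[
\Psi=\rho\bigl[(1-t/w)\nu(N)-2\nu(\gamma)+\nu(c)\bigr]\ge0 .
\]
The value $N(1+\rho)$ is \eqref{f1}.

\emph{Case (ii).} With $\eta$ as in \eqref{eta}, take
\[
\rho=r-1+\eta,\qquad\lambda(c)=\eta\,(c-w/r)^+ .
\]
Then $\rho N+\lambda(N)=(r-1)N+\tau=w$. If $\tau=N$, then $\lambda=0$ on $\{0,\dots,N\}$. If $\tau<N$, then $1-\eta\ge1/N\ge1/L$. So \eqref{ends} holds.

Suppose first that $\gamma>w/r$. Then $q\le r$, so $t\le r(N-\gamma)$. By \eqref{eta},
\[
\Psi=(\rho+\eta)(N-\gamma)-(1-\eta)t\ge\bigl((r+2)\eta-1\bigr)(N-\gamma)\ge0 .
\]
Suppose next that $\gamma\le w/r$, so that $\lambda(\gamma)=0$. There are three possibilities.
\begin{itemize}
\item If $q>r$, then $\Psi\ge w-t-r\gamma\ge0$.
\item If $q=r$, then $\sum_j\lambda(\gamma+t_j)\ge\eta(r\gamma+t-w)$. Hence $\Psi\ge(1-\eta)(w-t-(r-1)\gamma)\ge0$.
\item If $q<r$, then $t\le(r-1)(N-\gamma)\le\rho(N-\gamma)$. Hence $\Psi\ge w-\rho N\ge0$.
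\end{itemize}
The value $N(1+\rho)=N(r+\eta)$ is \eqref{f2}.

\emph{Case (iii).} Let each user read only the first $(r-1)N+1$ of its caches. Case (i) or (ii) applies to this smaller access degree and gives $\sigma\ge rN$. This completes the proof of Theorem~\ref{closed}. \done

\begin{Rem}
For $K<K_0$, the lower bounds on $\sigma$ in Theorem~\ref{closed} remain valid after multiplication by $K/(K+L-1)$. Cut the ring at one place, and extend the resulting word to a demand on a ring of at least $\max(K_0,K+w)$ users. Take the code with equal source sizes constructed above, and wrap its first $K+w$ nodes around the original ring. The direct sum of these codes over all $K$ cuts multiplies the source sizes by $K$ and the node size by $K+w$.
\end{Rem}

\section{Examples}
\begin{ex}
Consider $(N=2,K=5,L=2)$, the first example of \cite{CLK}. Up to rotation and exchange of the files, $\mathcal D$ has three demands. Table~\ref{codes} gives a binary storage code for each, with sources $v_1=a$ and $v_2=b$. The first four nodes in the last row form the two-source code of rate $4/3$ known from \cite{SJ,LS}.

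The demand $(1,2,1,2,2)$ contains the words $121$ and $212$. By \eqref{robin}, $2s_1+s_2\le4$ and $s_1+2s_2\le4$ when $m=1$. Hence $\sigma=8/3$ and
\[
R^*(M)=2-\tfrac83M,\qquad0\le M\le\tfrac15 .
\]
At $M=1/5$, each file has $15$ bits, each cache holds $3$ bits, and the server sends at most $22$ bits. The scheme of \cite{CLK} gives $2-\frac52M$ by memory sharing, and the cut-set bound is $2-3M$.
\end{ex}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\bd$&$z_1$&$z_2$&$z_3$&$z_4$&$z_5$&Value\\ \hline
$(1,2,2,2,2)$&$a_1$&$a_2$&$b_1$&$b_1$&$b_1$&$3$\\ \hline
$(1,1,2,2,2)$&$a_1$&$a_2$&$a_1$&$b_1$&$b_1$&$3$\\ \hline
$(1,2,1,2,2)$&$a_1,b_1,a_2\oplus b_2$&$a_3,b_2,a_4\oplus b_1$&$a_4,b_3,a_3\oplus b_4$&$a_2,b_4,a_1\oplus b_3$&$b_2,b_3,b_1\oplus b_4$&$8/3$\\ \hline
\end{tabular}
\caption{Storage codes for $(N=2,K=5,L=2)$}
\label{codes}
\end{table}

\begin{ex}
Table~\ref{values} lists $\sigma$ for small $N$ and $L$ when $K\ge K_0$. The bold entries meet the cut-set value $N+L-1$. The entry for $(N,L)=(4,6)$ is the smallest instance of case (iii).
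\end{ex}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
&$L=2$&$L=3$&$L=4$&$L=5$&$L=6$&$L=7$\\ \hline
$N=2$&$8/3$&$\mathbf 4$&$24/5$&$\mathbf 6$&$48/7$&$\mathbf 8$\\ \hline
$N=3$&$24/7$&$9/2$&$\mathbf 6$&$27/4$&$54/7$&$\mathbf 9$\\ \hline
$N=4$&$64/15$&$16/3$&$32/5$&$\mathbf 8$&between $8$ and $148/17$&$48/5$\\ \hline
\end{tabular}
\caption{The slope $\sigma$ for $K\ge K_0$}
\label{values}
\end{table}

\section{Conclusions}
For $N\le K$ and $M\le1/K$, the optimal rate of cyclic multi-access coded caching is determined by Shannon's inequalities applied to one demand at a time. Caching sums of subfiles is optimal on this range for every access degree, provided that the delivery uses an optimal linear storage code. For $K\ge K_0$ we found the slope in closed form outside case (iii) of Theorem~\ref{closed}, and showed that the cut-set bound is tight exactly when $N$ divides $L-1$. Closed forms in case (iii) and for smaller $K$ remain open, as does the general trade-off beyond $M=1/K$.

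\end{document}
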